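# PROXIMAL POINT METHODS FOR VARIATIONAL INEQUALITIES WITHOUT STRONG SOLUTIONS – A SHARP LOGARITHMIC LAW

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The proximal point method with a quadratic, possibly degenerate regularizing functional is studied for variational inequalities whose maximal monotone operator is strongly monotone in a seminorm. Solvability is not assumed. If the exact method starts at a point with finite gap $\gamma$, its $n$-th iterate stays within seminorm distance $\sqrt\gamma\,(\ell_n/\pi+C)$ of this point, where $\ell_n$ is the logarithm of the ratio of the $\ell^1$- and $\ell^2$-norms of the first $n$ step sizes. The constant $1/\pi$ is optimal. As an application, proximal elliptic regularization with bounded regularization parameters is shown to converge to the weak solution of every coercive parabolic variational inequality satisfying Lions' compatibility condition if and only if $\{\ell_n\}$ is bounded. For non-increasing parameters this means geometric decay. Otherwise the iterates are unbounded for a generic right-hand side, already for the heat equation with a suitable moving linear constraint.

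2020 *Mathematics Subject Classification.* 47J20, 47H05, 65J20, 65K15, 35K86.

*Key words and phrases.* Variational inequalities, proximal point methods, elliptic regularization, weak solutions, enlargement of monotone operators.

## 1. INTRODUCTION

Throughout, $X$ is a real Hilbert space with dual $X'$, the set $K\subset X$ is closed and convex, and $Q:X\to2^{X'}$ is maximal monotone. We are concerned with the problem

$$\textbf{(P)}\qquad\text{find } x^*\in K \text{ and } q\in Q(x^*) \text{ with }\ \langle q,x-x^*\rangle\ge0\quad\forall x\in K.$$

KAPLAN and TICHATSCHKE [11] analyze proximal methods for (P) when $Q$ has a *reserve of monotonicity*, that is, when $Q-B$ is monotone for a symmetric operator $B\ge0$. If (P) is solvable, their iterates converge in the seminorm $\|x\|_B=\langle Bx,x\rangle^{1/2}$, and the regularization parameters $\chi_k$ need not tend to zero. Their application is a proximal variant of the elliptic regularization of parabolic variational inequalities.

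Solvability is a real restriction in this application, since it requires a solution with a time derivative. Parabolic inequalities often have only a weak solution, which lies in the completion of $X$ with respect to $\|\cdot\|_B$, and classical elliptic regularization converges to it (LIONS [16]). This suggests the question treated here: *what do the proximal iterates do in the seminorm $\|\cdot\|_B$ if (P) has no solution?*

Earlier results related to this question fall into three groups.

- For solvable problems, degenerate regularization and partial strong monotonicity are studied in [2], [6], [11]–[13], [20]. For the decay of the residuals see [3], [8].
- If there is no solution, the classical iterates are unbounded in $X$ (ROCKAFELLAR [19]). The known results then describe their asymptotic velocity [17] or, for convex minimization, function values and subgradients [1], [9].
- For weak solutions of parabolic inequalities, the classical theory [16] deals with a single regularized problem whose parameter tends to zero.

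To our knowledge, none of these results controls the individual iterates in a weaker norm when (P) is unsolvable. We show that their worst-case behaviour is determined by the numbers

$$(1.1)\qquad \lambda_k=\frac1{\chi_k},\qquad t_n=\sum_{k=1}^n\lambda_k,\qquad \sigma_n=\Big(\sum_{k=1}^n\lambda_k^2\Big)^{1/2},\qquad \ell_n=\log\frac{t_n}{\sigma_n}.$$

The iterates can grow like $\ell_n$, but not faster (Theorems 1 and 3). Thus, for constant $\chi_k$, proximal elliptic regularization can diverge logarithmically on a problem for which classical elliptic regularization converges. We consider quadratic regularizing functionals and a fixed set $K$.

Theorem 1 is a nonlinear relative of LANDAU's theorem [15], by which the Taylor partial sums of analytic functions bounded by 1 in the disc have the sharp bound $\frac1\pi\log n+O(1)$. Our example for the lower bound is modelled on Fejér's polynomials from that theory. The upper bound uses KOBAYASHI's comparison of two implicit schemes [14] in a probabilistic form. A random-walk reading of a related two-index recursion appears in [5].

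Section 2 describes the method. Section 3 contains preliminary estimates, one of which settles a question on $\epsilon$-enlargements left open in [11, Section 5]. The logarithmic bound is proved in Section 4 and applied to elliptic regularization in Section 5. Appendix I contains a Fourier estimate, and Appendix II constructs the example showing sharpness.

## 2. THE METHOD AND THE GAP FUNCTION

Let $N_K$ be the normality operator of $K$, and put $M=Q+N_K$. The regularizing functional is $\frac12\langle Hx,x\rangle$. We write $(x,y)_H=\langle Hx,y\rangle$ and $\|x\|_H=(x,x)_H^{1/2}$.

**Assumption 1.**

(i) *$Q$ and $M$ are maximal monotone;*

(ii) *$B,H:X\to X'$ are linear, continuous, symmetric and monotone, and $Q-B$ is monotone;*

(iii) *$\|x\|\le c_0(\|x\|_B+\|x\|_H)$ for all $x\in X$, with a constant $c_0$.*

The $\epsilon$-enlargement [4] of a maximal monotone operator $A$ is

$$A_\epsilon(z)=\{w\in X':\ \langle q-w,x-z\rangle\ge-\epsilon\quad\forall x\in D(A),\ q\in A(x)\}.$$

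We consider the following case of the method in [11].

**Method.** *Choose $x^0\in X$. For $k\ge1$, find $x^k\in K$ and $q^k\in Q_{\epsilon_k}(x^k)$ such that*

$$(2.1)\qquad\langle q^k+\chi_kH(x^k-x^{k-1}),\,x-x^k\rangle\ge-\delta_k\|x-x^k\|\quad\forall x\in K.$$

Here $\chi_k>0$ and $\delta_k,\epsilon_k\ge0$. The iterates are called *exact* if $\delta_k=\epsilon_k=0$ for all $k$. The parameters are called *admissible* if

$$(2.2)\qquad \chi_k\le\bar\chi<\infty\quad\forall k,\qquad\sum_{k=1}^\infty\frac{\delta_k+\epsilon_k}{\chi_k}<\infty.$$

In place of solvability we use the *gap function*

$$\gamma(z)=\sup\{\langle q,z-x\rangle:\ x\in D(M),\ q\in M(x)\}.$$

Some comments are in order.

- The operator $M+\chi_kH$ is maximal monotone [18] and strongly monotone. Hence the exact iterates exist and are unique. They satisfy
$$(2.3)\qquad Hv^k\in M(x^k),\qquad v^k:=(x^{k-1}-x^k)/\lambda_k .$$
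- By maximality, $\gamma\ge0$, and $\gamma(z)=0$ exactly when $z$ solves (P). Moreover, $\gamma(z)\le\epsilon$ means that $0\in M_\epsilon(z)$.
- For $z\in K$, the supremum defining $\gamma(z)$ may be taken over $x\in K$, $q\in Q(x)$.

We denote by $V$ the Hilbert space obtained by completing $X/\ker B$ in the norm $\|\cdot\|_B$. Elements of $X$ are identified with their images in $V$.

## 3. PRELIMINARY ESTIMATES

In [11, Section 5] it is left open whether the enlargement of a general nonlinear operator retains a fraction of its reserve of monotonicity. It does.

**Lemma 1.** *Let $A$ be maximal monotone and $A-B$ monotone, with $B$ as in Assumption 1. If $w\in A_\epsilon(z)$, $q\in A(x)$ and $0<\theta<1$, then*

$$(3.1)\qquad\langle q-w,x-z\rangle\ge(1-\theta)\|x-z\|_B^2-\epsilon/\theta.$$

*Proof.* After a translation, $z=0$ and $w=0$. Identify $X'$ with $X$. For $\mu>0$, Minty's theorem gives $x_\mu$ and $q_\mu\in A(x_\mu)$ with $x_\mu+\mu q_\mu=\theta x$. Then

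$$x-x_\mu=(1-\theta)x+\mu q_\mu=\tfrac{1-\theta}{\theta}x_\mu+\tfrac\mu\theta q_\mu .$$

Since $\langle q_\mu,x_\mu\rangle\ge-\epsilon$, we obtain

$$\|x-x_\mu\|_B^2\le\langle q-q_\mu,x-x_\mu\rangle\le\langle q,(1-\theta)x+\mu q_\mu\rangle+\tfrac{1-\theta}\theta\,\epsilon-\tfrac\mu\theta\|q_\mu\|^2 .$$

Hence $\mu\|q_\mu\|^2$ stays bounded as $\mu\to0$, and so $\mu q_\mu\to0$. Drop the last term, pass to the limit and divide by $1-\theta$. □

Equality holds in (3.1) for $A=B=I$ on $\mathbb R$, $z=0$, $w=2\sqrt\epsilon$ and $x=\sqrt\epsilon/\theta$.

From now on Assumption 1 is in force. Lemma 1 with $A=M$ and $\theta=\frac12$ gives, for exact iterates and $\gamma(z)<\infty$,

$$(3.2)\qquad2(v^k,x^k-z)_H\ge\|x^k-z\|_B^2-4\gamma(z).$$

We also use the identity

$$(3.3)\qquad\|x^{k-1}-y\|_H^2-\|x^k-y\|_H^2=2\lambda_k(v^k,x^k-y)_H+\lambda_k^2\|v^k\|_H^2\qquad(y\in X).$$

**Lemma 2.** *If $\gamma(z)<\infty$, the exact iterates satisfy*

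$$(3.4)\qquad\sum_{k=1}^n\lambda_k\|x^k-z\|_B^2\le\|x^0-z\|_H^2+4\gamma(z)\,t_n .$$

*If $\inf_X\gamma=0$, there is a unique $u\in V$ such that*

$$(3.5)\qquad\|z-u\|_B\le2\sqrt{\gamma(z)}\quad\forall z\in X.$$

*Proof.* Insert (3.2) into (3.3) with $y=z$ and sum to get (3.4). Now apply (3.4) with $n=1$ to two points $z,z'$ and let $\lambda_1\to\infty$. This gives $\|z-z'\|_B\le2\sqrt{\gamma(z)}+2\sqrt{\gamma(z')}$. So all sequences along which $\gamma\to0$ converge in $V$ to one limit $u$, and (3.5) follows. □

We call $u$ the *generalized solution* of (P).

**Lemma 3.** *Let $\{x^k\}$ be generated with admissible parameters, and let $\{y^k\}$ be the exact iterates with the same $\chi_k$ and any starting point. Then $\|x^k-y^k\|_B\to0$.*

*Proof.* Put $e^k=x^k-y^k$. Test (2.1) with $y^k$, test the inequality for $y^k$ with $x^k$, and add. Lemma 1 with $A=Q$ and $\theta=\frac12$ yields

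$$\|e^k\|_H^2-\|e^{k-1}\|_H^2+\lambda_k\|e^k\|_B^2\le4\lambda_k\epsilon_k+2c_0\lambda_k\delta_k\big(\|e^k\|_B+\|e^k\|_H\big).$$

Consequently,

$$(1-a_k)\|e^k\|_H^2+\tfrac12\lambda_k\|e^k\|_B^2\le\|e^{k-1}\|_H^2+b_k,$$

where $a_k=c_0\lambda_k\delta_k$ and $b_k=a_k+2c_0^2\lambda_k\delta_k^2+4\lambda_k\epsilon_k$. Both sequences are summable by (2.2). Hence $\|e^k\|_H$ is bounded, and summation gives $\sum\lambda_k\|e^k\|_B^2<\infty$. It remains to use $\lambda_k\ge1/\bar\chi$. □

## 4. GROWTH AND CONVERGENCE OF THE ITERATES

Until the end of the proof of Theorem 1, the iterates are exact, $x^0=z$, and $\gamma:=\gamma(z)<\infty$. Put $v^0=0$ and

$$\rho_{ij}=(v^i-v^j,x^i-x^j)_H,\qquad w_k=\lambda_k\|v^k\|_H^2\ \ (k\ge1),\qquad w_0=0.$$

By (2.3), (3.2) and the definition of $\gamma$, for $i,j\ge1$ we have

$$(4.1)\qquad\rho_{ij}\ge\|x^i-x^j\|_B^2,\qquad\rho_{i0}\ge-\gamma,\qquad2\rho_{i0}\ge\|x^i-x^0\|_B^2-4\gamma .$$

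By a *chain* we mean a Markov process $I(s)$, $s\ge0$, on a finite set $\{0,\dots,p\}$ which stays in the state $k\ge1$ for an exponential time with mean $\lambda_k$ and then moves to $k-1$. The state $0$ is absorbing, and $\tau$ denotes the absorption time. If $I(0)=k$, then $\tau$ has mean $t_k$ and variance $\sigma_k^2$. A shifted chain $I(s_0+\cdot)$ is again a chain, with absorption time $(\tau-s_0)^+$.

The generator maps a function $F$ to $(F(k-1)-F(k))/\lambda_k$ for $k\ge1$, and to $0$ for $k=0$. By (3.3), it maps $\|x^k-y\|_H^2$ to

$$(4.2)\qquad2(v^k,x^k-y)_H+w_k\qquad(k\ge0).$$

**Lemma 4.** *Let $I,I'$ be independent chains with arbitrary initial distributions and absorption times $\tau,\tau'$. Then*

$$(4.3)\qquad\begin{aligned}\mathbb E\|x^{I(0)}-x^{I'(0)}\|_H^2&+\mathbb E\int_0^\infty(w_{I(s)}+w_{I'(s)})\,ds\\&+2\,\mathbb E\int_0^{\min(\tau,\tau')}\|x^{I(s)}-x^{I'(s)}\|_B^2\,ds\ \le\ 2\gamma\,\mathbb E|\tau-\tau'| .\end{aligned}$$

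*Moreover,*

$$(4.4)\qquad\|v^n\|_H^2\le\sqrt2\,\gamma/\sigma_n .$$

*Proof.* By (4.2),

$$\frac d{ds}\,\mathbb E\|x^{I(s)}-x^{I'(s)}\|_H^2=\mathbb E\big(2\rho_{I(s)I'(s)}+w_{I(s)}+w_{I'(s)}\big).$$

The differentiated expectation tends to $0$ as $s\to\infty$. Integrate over $(0,\infty)$. Use the first inequality of (4.1) while neither chain is absorbed, and the second one during the time $|\tau-\tau'|$ in which exactly one is absorbed. This proves (4.3).

If both chains start at $n$, then (4.3) gives

$$2\sum_{k\le n}\lambda_k^2\|v^k\|_H^2\le2\sqrt2\,\gamma\,\sigma_n .$$

For $k\ge2$, the inequality $\rho_{k,k-1}\ge0$ reads $\|v^k\|_H^2\le(v^{k-1},v^k)_H$. So $\|v^k\|_H$ is non-increasing for $k\ge1$, as in [3], and (4.4) follows. □

The next lemma is proved in Appendix I.

**Lemma 5.** *Let $0<\sigma\le t$ and $c\ge1$, and let $W\in L^2(\mathbb R;V)$ satisfy*

$$\|W\|_{L^2}^2\le ct,\qquad\|W(\cdot+h)-W\|_{L^2}^2\le h+c\big(\sigma+h^{3/2}t^{-1/2}\big)\quad(\sigma\le h\le t).$$

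*Then the mean value of $W$ over any interval of length $\sigma/2$ has norm at most $\frac1\pi\log\frac t\sigma+C$, where $C$ depends only on $c$.*

**Theorem 1.** *Let Assumption 1 hold and $\gamma(z)<\infty$. For arbitrary $\chi_k>0$, the exact iterates starting at $x^0=z$ satisfy*

$$(4.5)\qquad\|x^n-z\|_B\le\sqrt{\gamma(z)}\,\Big(\frac{\ell_n}\pi+C\Big)\qquad\forall n\ge1,$$

*where $C$ is an absolute constant.*

*Proof.* For $\gamma=0$ this follows from (3.4). Let $\gamma>0$ and, after a translation, $z=0$. Fix $n$ and write $t=t_n$, $\sigma=\sigma_n$, so that $\sigma\le t$.

The point $x^n$ does not depend on later parameters, so we may redefine them. Take an integer $m\ge t^2/\sigma^2$, and put $\lambda_k=t/m$ for $n<k\le p:=n+m$. Let $I$ be a chain starting at $p$. Then

$$\mathbb E\tau=2t,\qquad\operatorname{Var}\tau\le2\sigma^2 .$$

Define $Y(s)=\mathbb E\,x^{I(s)}$ for $s\ge0$, and $Y(s)=0$ for $s<0$. By (3.4),

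$$(4.6)\qquad\int_0^\infty\|Y(s)\|_B^2\,ds\le\int_0^\infty\mathbb E\|x^{I(s)}\|_B^2\,ds=\sum_{k=1}^p\lambda_k\|x^k\|_B^2\le8\gamma t .$$

We first estimate the increments of $Y$. Let $I'$ be an independent copy of $I$ and $\sigma\le h\le t$. Since

$$\mathbb E|\tau-(\tau'-h)^+|\le h+\mathbb E|\tau-\tau'|\le h+2\sigma,$$

inequality (4.3) for $I$ and $I'(h+\cdot)$ shows that the part of

$$\mathbb E\int_0^{3t/2-h}\|x^{I(s)}-x^{I'(s+h)}\|_B^2\,ds$$

in which neither chain is absorbed is at most $\gamma(h+2\sigma)$. By Chebyshev's inequality, $\mathbb P(\tau\le3t/2)\le8\sigma^2/t^2$. By independence, $x^0=0$ and (4.6), the remaining part is at most

$$2\cdot(8\sigma^2/t^2)\cdot8\gamma t\le128\gamma\sigma .$$

Jensen's inequality now gives

$$(4.7)\qquad\int_0^{3t/2-h}\|Y(s+h)-Y(s)\|_B^2\,ds\le\gamma(h+130\sigma).$$

Let $\zeta$ be the continuous function which equals $1$ on $[t/2,t]$, vanishes outside $(0,3t/2)$, and is affine on the two remaining intervals. Put $W=\gamma^{-1/2}\zeta Y$. Then $\|W\|_{L^2}^2\le8t$. Since $\zeta$ has Lipschitz constant $2/t$,

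$$\sqrt\gamma\,\|W(s+h)-W(s)\|_B\le\mathbf 1_{[0,3t/2-h]}(s)\,\|Y(s+h)-Y(s)\|_B+\tfrac{2h}t\big(\|Y(s)\|_B+\|Y(s+h)\|_B\big).$$

By (4.6) and (4.7),

$$\|W(\cdot+h)-W\|_{L^2}\le\sqrt{h+130\sigma}+4\sqrt8\,h\,t^{-1/2}.$$

Squaring shows that Lemma 5 applies with an absolute constant $c$. As $\zeta=1$ on $\Sigma=[t-\sigma/2,t]$, we conclude that

$$(4.8)\qquad\Big\|\frac2\sigma\int_\Sigma Y(s)\,ds\Big\|_B\le\sqrt\gamma\,\Big(\frac{\ell_n}\pi+C\Big).$$

It remains to compare this mean value with $x^n$. Put $D(s)=\mathbb E\|x^{I(s)}-x^n\|_H^2$. For $s\in\Sigma$, apply (4.3) to $I(s+\cdot)$ and an independent chain starting at $n$, whose absorption time we call $\tau''$. This gives

$$D(s)\le2\gamma\,\mathbb E|\tau-s-\tau''|\le2\gamma\sqrt{(t-s)^2+3\sigma^2}\le4\gamma\sigma .$$

By (4.1), $2\rho_{in}\ge\|x^i-x^n\|_B^2-4\gamma$ for all $i\ge0$. Hence (4.2) and (4.4) yield, for $s\in\Sigma$,

$$D'(s)\ge2\,\mathbb E\rho_{I(s)n}-2\|v^n\|_H\sqrt{D(s)}\ge\mathbb E\|x^{I(s)}-x^n\|_B^2-9\gamma .$$

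Integrating over $\Sigma$, we obtain

$$\frac2\sigma\int_\Sigma\|Y(s)-x^n\|_B^2\,ds\le\frac2\sigma D(t)+9\gamma\le17\gamma .$$

Together with (4.8), this proves (4.5). □

**Theorem 2.** *Let Assumption 1 hold, and let $\{x^k\}$ be generated from an arbitrary starting point with admissible parameters.*

(i) *If $\gamma(z)<\infty$, then $\|x^n-z\|_B\le\sqrt{\gamma(z)}\,(\ell_n/\pi+C)+o(1)$.*

(ii) *If $\inf_X\gamma=0$ and $u$ is the generalized solution, then $\|x^n-u\|_B=o(1+\ell_n)$. In particular, $x^n\to u$ in $V$ if $\{\ell_n\}$ is bounded.*

*Proof.* Statement (i) follows from Theorem 1 and Lemma 3. By (i) and (3.5),

$$\limsup_{n\to\infty}\frac{\|x^n-u\|_B}{1+\ell_n}\le(C+3)\sqrt{\gamma(z)}$$

for every $z$. This gives (ii). □

**Remark 1.** Let $\inf_X\gamma=0$. By (3.4) and (3.5), the first exact iterate tends to $u$ in $V$ as $\chi_1\to0$, which is the convergence of classical regularization. With Lemma 3, the same estimates give $t_n^{-1}\sum_{k\le n}\lambda_k\|x^k-u\|_B^2\to0$ for all admissible parameters. The divergence found below therefore concerns the individual iterates, not their weighted means.

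## 5. PROXIMAL ELLIPTIC REGULARIZATION

We take the setting of [11, Appendix I]. Let $\Omega\subset\mathbb R^N$ be a bounded domain, $\mathcal V=L^2(0,T;H_0^1(\Omega))$ with the gradient norm, and $J=-\Delta:\mathcal V\to\mathcal V'$ the duality mapping. Let $\Lambda=d/dt$, and equip

$$X=\{v\in\mathcal V:\ \Lambda v\in\mathcal V',\ v(0)=0\}$$

with the graph norm. On $X$ we have $\langle\Lambda v,v\rangle\ge0$.

The data are a non-empty closed convex set $\mathcal K\subset X$, an element $f\in\mathcal V'$, and a bounded linear operator $\mathcal A:\mathcal V\to\mathcal V'$ with $\langle\mathcal Av,v\rangle\ge\alpha\|v\|_{\mathcal V}^2$, $\alpha>0$. The iteration is: find $u^k\in\mathcal K$ with

$$(5.1)\qquad\chi_k\big(\Lambda(u^k-u^{k-1}),\Lambda(v-u^k)\big)_{\mathcal V'}+\langle\Lambda u^k+\mathcal Au^k-f,v-u^k\rangle\ge0\quad\forall v\in\mathcal K .$$

This is the exact method for

$$Q(v)=\Lambda v+\mathcal Av-f,\qquad B=\alpha J,\qquad(v,w)_H=(\Lambda v,\Lambda w)_{\mathcal V'}.$$

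Assumption 1 holds because $Q$ is continuous on $X$ (see [18]), and $V=\mathcal V$ up to a factor in the norm.

Let $\overline{\mathcal K}$ be the closure of $\mathcal K$ in $\mathcal V$. A *weak solution* is a point $u\in\overline{\mathcal K}$ with

$$(5.2)\qquad\langle\Lambda v+\mathcal Au-f,v-u\rangle\ge0\quad\forall v\in\mathcal K .$$

The theory of weak solutions rests on the following compatibility condition [16, Chapter 2, Section 9].

**Assumption 2.** *For each $v\in\overline{\mathcal K}$ there are $v_j\in\mathcal K$ with $v_j\to v$ in $\mathcal V$ and $\limsup_j\langle\Lambda v_j,v_j-v\rangle\le0$.*

**Lemma 6.** *Under Assumption 2, $\inf_X\gamma=0$, and the generalized solution is the unique weak solution.*

*Proof.* For $z\in\mathcal K$ and $v\in\overline{\mathcal K}$ put

$$\Phi(z,v)=\langle\Lambda z+\mathcal Av-f,z-v\rangle .$$

This function is convex in $z$. In $v$ it is concave and continuous, and it tends to $-\infty$ as $\|v\|_{\mathcal V}\to\infty$. Assumption 2 gives $\inf_z\Phi(z,v)\le0$ for each $v$.

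We use the minimax argument of FAN [7]. For $\epsilon>0$, the weakly compact sets $\{v\in\overline{\mathcal K}:\Phi(z,v)\ge\epsilon\}$, $z\in\mathcal K$, have empty intersection. So already finitely many of them do, say those for $z^1,\dots,z^r$. The convex set

$$\{y\in\mathbb R^r:\ \exists v\in\overline{\mathcal K}\ \text{ with }\ y_i\le\Phi(z^i,v)\ \ \forall i\}$$

then misses $[\epsilon,\infty)^r$. Separation gives convex weights $\beta_i$ with $\sum\beta_i\Phi(z^i,v)\le\epsilon$ for all $v$. By convexity in $z$, we can thus choose $z_j\in\mathcal K$ with

$$(5.3)\qquad\Phi(z_j,v)\le1/j\quad\forall v\in\overline{\mathcal K}.$$

Since $\Lambda$ is monotone, $\gamma(z_j)\le1/j$. Hence $z_j\to u$ in $\mathcal V$, where $u$ is the generalized solution.

For $v\in\mathcal K$ and $0<\theta<1$, insert $w=z_j+\theta(v-z_j)$ into (5.3). The monotonicity of $\Lambda$ gives

$$\langle\Lambda v+\mathcal Aw-f,z_j-v\rangle\le1/(j\theta).$$

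Letting $j\to\infty$ and then $\theta\to0$, we obtain (5.2).

If $\tilde u$ is any weak solution, insert $(z_j+\tilde u)/2$ into (5.3) and use (5.2) for $\tilde u$ with $v=z_j$. This gives $\alpha\|z_j-\tilde u\|_{\mathcal V}^2\le4/j$, so $\tilde u=u$. □

The example for the lower bound is supplied by the next lemma, which is proved in Appendix II.

**Lemma 7.** *Let $\mathcal A=J$. There are closed subspaces $K(t)\subset H_0^1(\Omega)$, $0<t<T$, such that*

$$(5.4)\qquad\mathcal K=\{v\in X:\ v(t)\in K(t)\ \text{a.e.}\}$$

*satisfies Assumption 2 and has the following property. For every sequence $0<\chi_k\le\bar\chi$ and every $n$, there is $f$ with $\|f\|_{\mathcal V'}\le1$ for which the iterates (5.1) with $u^0=0$ satisfy*

$$\|u^n\|_{\mathcal V}\ge\frac{\ell_n}{2\pi}-C(\bar\chi).$$

**Theorem 3.** *Let $0<\chi_k\le\bar\chi$, and let $\mathcal A$, $\mathcal K$ be as in Lemma 7.*

(i) *For $u^0=0$ and all $n$,*

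$$\Big|\sup_{\|f\|_{\mathcal V'}\le1}\|u^n\|_{\mathcal V}-\frac{\ell_n}{2\pi}\Big|\le C(\bar\chi).$$

*In particular, the constant $1/\pi$ in Theorem 1 is optimal.*

(ii) *If $\{\ell_n\}$ is unbounded, then for every $f$ in a dense $G_\delta$-subset of $\mathcal V'$ and every starting point, the sequence (5.1) is unbounded in $\mathcal V$.*

*Proof.* We have

$$\gamma(0)\le\sup_v\big(\langle f,v\rangle-\|v\|_{\mathcal V}^2\big)=\tfrac14\|f\|_{\mathcal V'}^2 .$$

So (i) follows from Theorem 1 and Lemma 7. Since $\mathcal K$ is a subspace, the maps $f\mapsto u^n$ with $u^0=0$ are linear and continuous. The Banach–Steinhaus theorem gives (ii) for $u^0=0$, and Lemma 3 extends it to every starting point. □

**Corollary 1.** *For a sequence $0<\chi_k\le\bar\chi$ the following statements are equivalent:*

(i) *for all data $\mathcal A,\mathcal K,f$ satisfying Assumption 2 and all starting points, the iterates (5.1) converge in $\mathcal V$ to the weak solution;*

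(ii) *the sequence $\{\ell_n\}$ is bounded;*

(iii) *$\sum_{k\le n}\chi_k^{-1}=O\big(\max_{k\le n}\chi_k^{-1}\big)$.*

*If $\{\chi_k\}$ is non-increasing, they hold if and only if there is an integer $r\ge1$ with $\chi_{k+r}\le\chi_k/2$ for all $k$.*

*Proof.* Theorems 2, 3 and Lemma 6 show that (i) and (ii) are equivalent. With $\lambda^*=\max_{k\le n}\lambda_k$ we have $\lambda^*\le\sigma_n\le\sqrt{\lambda^*t_n}$. So (ii) and (iii) are equivalent.

Now let $\{\lambda_k\}$ be non-decreasing. If $t_n\le c\lambda_n$ for all $n$, then $(r+1)\lambda_k\le t_{k+r}\le c\lambda_{k+r}$, and any $r\ge2c$ will do. Conversely, $\lambda_{k+r}\ge2\lambda_k$ for all $k$ gives $t_n\le2r\lambda_n$. □

**Remark 2.** For $\chi_k=k^{-\beta}$ with any $\beta\ge0$, we have $\ell_n=\frac12\log n+O(1)$. The worst-case growth in Theorem 3 is then $\frac1{4\pi}\log n+O(1)$, so polynomial decay of the parameters does not help.

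**Remark 3.** The subspaces in (5.4) depend on time. We do not know whether divergence also occurs for time-independent constraints or for obstacle constraints.

## 6. APPENDIX I

*Proof of Lemma 5.* Put $\ell=\log(t/\sigma)$, $\widehat W(\omega)=\int e^{-i\omega s}W(s)\,ds$, and

$$\kappa(\omega)=\frac1t+\int_\sigma^\infty\frac{2-2\cos h\omega}{h^2}\,dh .$$

For $h\ge t$ we use $\|W(\cdot+h)-W\|_{L^2}^2\le4ct$. Plancherel's theorem then gives

$$(6.1)\qquad\frac1{2\pi}\int\kappa\,\|\widehat W\|_B^2\,d\omega=\frac{\|W\|_{L^2}^2}t+\int_\sigma^\infty\|W(\cdot+h)-W\|_{L^2}^2\,\frac{dh}{h^2}\le\ell+8c .$$

Since $\int_0^\infty(2-2\cos h\omega)h^{-2}\,dh=\pi|\omega|$, we have

$$\kappa(\omega)\ge\max\{1/t,\ \pi|\omega|-\sigma\omega^2\}.$$

The function $a\mapsto\int_1^\infty(2-2\cos ar)r^{-2}\,dr$ is continuous and positive on $[1,\infty)$ and tends to $2$ at infinity. Hence $\kappa(\omega)\ge c_1/\sigma$ for $|\omega|\ge1/\sigma$, with an absolute constant $c_1>0$.

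Let $\phi$ be $2/\sigma$ times the indicator function of the given interval. Then $|\hat\phi|\le1$ and $\|\phi\|_{L^2}^2=2/\sigma$. Splitting the integral at $|\omega|=1/t$ and $|\omega|=1/\sigma$, we get

$$(6.2)\qquad\frac1{2\pi}\int\frac{|\hat\phi|^2}\kappa\,d\omega\le\frac1\pi+\frac1\pi\int_{1/t}^{1/\sigma}\frac{d\omega}{\omega(\pi-\sigma\omega)}+\frac2{c_1}\le\frac\ell{\pi^2}+c_2,$$

with an absolute constant $c_2$. By Parseval's identity and the Cauchy–Schwarz inequality, $\|\int\phi W\,ds\|_B^2$ is at most the product of the bounds in (6.1) and (6.2). The assertion follows. □

## 7. APPENDIX II

We construct a family of finite-dimensional examples and then transfer it to the heat equation. Euclidean norms are denoted by $|\cdot|$.

**Example 1.** Let $m\ge1$ and $d=m(m+1)$. Label an orthonormal basis of $\mathbb R^d$ as $e_{i,r},e'_{i,r}$ with $1\le r\le i\le m$. For $1\le i,j\le m$ put

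$$\Gamma_{ji}=\frac1{\pi(m+1-i-j)}\quad\text{if } i+j\ne m+1,\qquad\Gamma_{ji}=0\quad\text{otherwise}.$$

Up to the order of its columns, $\Gamma$ is a section of the matrix $\big(1/(\pi(i-j))\big)_{i\ne j}$. So $\|\Gamma\|\le1$ by Hilbert's inequality [10, Theorem 294]. Define $U$ by

$$Ue_{i,r}=e_{i,r+1},\quad Ue'_{i,r}=e'_{i,r+1}\quad(r<i),\qquad Ue_{i,i}=\sum_j\Gamma_{ji}e'_{j,1},\qquad Ue'_{i,i}=0,$$

and let $b=m^{-1/2}\sum_ie_{i,1}$ and $a=m^{-1/2}\sum_je'_{j,j}$. Then

$$\|U\|\le1,\qquad U^{2m}=0,\qquad|a|=|b|=1,\qquad Ua=U^Tb=0 .$$

Moreover, $p_l:=a\cdot U^lb=\frac1m\sum_{i+j-1=l}\Gamma_{ji}$ is given by

$$p_l=\frac{1-|m-l|/m}{\pi(m-l)}\quad(0<|m-l|<m),\qquad p_l=0\quad\text{otherwise}.$$

These coefficients are antisymmetric about $l=m$. Therefore, for every integer $\nu\ge0$,

$$(7.1)\qquad\sum_{l<\nu}p_l\ \ge\ \frac1\pi\sum_{|\nu-m|<q<m}\Big(\frac1q-\frac1m\Big)\ \ge\ \frac1\pi\Big(\log\frac m{|\nu-m|+1}-1\Big).$$

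Let $B_0$ and $S_0$ be the symmetric and skew parts of $A=\frac12(I-U)$. We have

$$4\,x\cdot B_0x=|x-Ux|^2+|x|^2-|Ux|^2,$$

and the same identity holds with $U^T$. Since $U$ is nilpotent, $B_0$ is positive definite. Each of

$$|a\cdot x|,\qquad|b\cdot x|,\qquad|x-Ux|,\qquad|x-U^Tx|$$

is at most $2|B_0^{1/2}x|$. In particular, $|S_0x|\le|B_0^{1/2}x|$.

Consider the iteration $\chi_k(x^k-x^{k-1})+Ax^k=b/2$ with $x^0=0$. The Neumann series shows that $(I+\lambda_kA)^{-1}=\mathbb E\,U^{\nu_k}$, where $\nu_k$ is a geometric random variable on $\{0,1,\dots\}$ with mean $\lambda_k/2$. Take the $\nu_k$ independent and put $\nu=\nu_1+\dots+\nu_n$. Then

$$(7.2)\qquad x^n=(I-\mathbb E\,U^\nu)(I-U)^{-1}b=\mathbb E\sum_{l<\nu}U^lb,\qquad\mathbb E\nu=\frac{t_n}2,\qquad\operatorname{Var}\nu=\frac{t_n}2+\frac{\sigma_n^2}4 .$$

Suppose that $\chi_k\le\bar\chi$ and $m=\lceil t_n/2\rceil$. Since $t_n\le\bar\chi\sigma_n^2$ and $1\le\bar\chi\sigma_n$, we have $\mathbb E(|\nu-m|+1)\le C(\bar\chi)\sigma_n$. By (7.1) and Jensen's inequality,

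$$(7.3)\qquad|B_0^{1/2}x^n|\ge\tfrac12\,a\cdot x^n\ge\frac{\ell_n}{2\pi}-C(\bar\chi).$$

Finally, put

$$\xi^k=B_0^{1/2}x^k,\qquad G=B_0^{-1},\qquad S=B_0^{-1/2}S_0B_0^{-1/2},\qquad g=\tfrac12B_0^{-1/2}b .$$

Then $S$ is skew, $|g|\le1$, and

$$(7.4)\qquad\chi_kG(\xi^k-\xi^{k-1})+\xi^k+S\xi^k=g,\qquad\xi^0=0 .$$

Also $S^TS\le G$, because $\|B_0^{-1/2}S_0\|=\|S_0B_0^{-1/2}\|\le1$. By (7.2), $|x^k|\le2m$ for every choice of the parameters. So by (7.4) there is a constant $C_m\ge1$, depending only on $m$, with

$$(7.5)\qquad|\xi^k|+\chi_k|\xi^k-\xi^{k-1}|\le C_m\quad\forall k .$$

*Proof of Lemma 7.* Fix $m$, put $R=(G-S^TS)^{1/2}$, and define the $2d\times d$ matrix function

$$E(s)=\exp\left(s\begin{pmatrix}S&-R\\R&0\end{pmatrix}\right)\begin{pmatrix}I\\0\end{pmatrix}.$$

The exponential is orthogonal. Hence $E$, $E'$, $E''$ are bounded and

$$(7.6)\qquad E^TE=I,\qquad E^TE'=S,\qquad-E^TE''=G .$$

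Let $\mu_1\le\mu_2\le\dots$ be the Dirichlet eigenvalues of $-\Delta$ in $\Omega$, with $L^2$-orthonormal eigenfunctions $\varphi_l$. For an index $j$ to be chosen, put $\mu=\mu_{j+1}$ and $P=\operatorname{diag}(\mu_{j+l}/\mu)_{l=1}^{2d}\ge I$. By Weyl's law, $\mu\to\infty$ and $P\to I$ as $j\to\infty$.

For $c\in L^2(0,\mu T;\mathbb R^d)$ define

$$[c](t)=\sum_{l=1}^{2d}\big(E(\mu t)c(\mu t)\big)_l\,\varphi_{j+l}.$$

These are exactly the elements of $\mathcal V$ with values in the $d$-dimensional spaces

$$K_m(t)=\Big\{\sum_l(E(\mu t)\xi)_l\,\varphi_{j+l}:\ \xi\in\mathbb R^d\Big\}.$$

We have $[c]\in X$ if and only if $c\in H^1$ and $c(0)=0$. The substitution $s=\mu t$ gives, whenever the left-hand sides are defined,

$$(7.7)\qquad\begin{aligned}([c],[e])_{\mathcal V}&=\int PEc\cdot Ee\,ds,\\ \langle\Lambda[c],[e]\rangle&=\int(c'+Sc)\cdot e\,ds,\\([c],[e])_H&=\int P^{-1}(Ec)'\cdot(Ee)'\,ds .\end{aligned}$$

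Fix $\psi\in C_c^\infty(0,T)$ with $\int\psi^2=1$. Put $\psi_\mu(s)=\mu^{-1/2}\psi(s/\mu)$, and $y_\xi=[\psi_\mu\xi]$ for $\xi\in\mathbb R^d$. As $j\to\infty$, both $\psi_\mu'$ and $\psi_\mu''$ tend to $0$ in $L^2$. Integrate by parts in the last line of (7.7) and use (7.6). We find that, for all sufficiently large $j$,

$$(7.8)\qquad|\xi|\le\|y_\xi\|_{\mathcal V}\le(1+1/m)|\xi|,$$

$$(7.9)\qquad\big|\langle\Lambda y_\xi,v\rangle-(y_{S\xi},v)_{\mathcal V}\big|+\big|(y_\xi,v)_H-(y_{G\xi},v)_{\mathcal V}\big|\le\frac{|\xi|\,\|v\|_{\mathcal V}}{mC_m}$$

for all $\xi$ and all $v=[e]\in X$.

Choose such indices $j=j_m$ successively for $m=1,2,\dots$, so that $P\le2I$ and different $m$ use disjoint sets of eigenfunctions. Let $K(t)$ be the closed span of all the $K_m(t)$, and define $\mathcal K$ by (5.4). This is a closed subspace of $X$ which does not depend on $\{\chi_k\}$. Different blocks are orthogonal with respect to all three forms in (7.7). So (7.9) holds for all $v\in\mathcal K$.

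Next we verify Assumption 2. Every $v\in\overline{\mathcal K}$ is an orthogonal sum $\sum_m[c_m]$ of block components. In the $m$-th block, the operator $L_mc=c'+Sc$ with the condition $c(0)=0$ is densely defined and maximal monotone in $L^2$. Hence $c_m^i=(I+L_m/i)^{-1}c_m$ satisfies $\|c_m^i\|_{L^2}\le\|c_m\|_{L^2}$, and $c_m^i\to c_m$ as $i\to\infty$. Therefore $v_i=\sum_{m\le i}[c_m^i]\in\mathcal K$ tends to $v$ in $\mathcal V$. By (7.7),

$$\langle\Lambda v_i,v_i-v\rangle=-i\sum_{m\le i}\|c_m^i-c_m\|_{L^2}^2\le0 .$$

Finally, let $\{\chi_k\}$ and $n$ be given. Work in the block $m=\lceil t_n/2\rceil$, take $f=Jy_g$, and put $e^k=u^k-y_{\xi^k}\in\mathcal K$. Since $\mathcal K$ is a subspace, (5.1) is an equation. Comparing it with (7.4) and using (7.5), (7.9), we obtain

$$\big|\chi_k(e^k-e^{k-1},v)_H+\langle\Lambda e^k,v\rangle+(e^k,v)_{\mathcal V}\big|\le\|v\|_{\mathcal V}/m\quad\forall v\in\mathcal K .$$

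The choice $v=e^k$ gives

$$\|e^k\|_H^2-\|e^{k-1}\|_H^2+\lambda_k\|e^k\|_{\mathcal V}^2\le\lambda_k/m^2 .$$

Summing from $e^0=0$, we get $\|e^n\|_{\mathcal V}^2\le\bar\chi t_n/m^2\le2\bar\chi$. By (7.3) and (7.8),

$$\|u^n\|_{\mathcal V}\ge\frac{\ell_n}{2\pi}-C(\bar\chi),\qquad\|f\|_{\mathcal V'}\le1+\frac1m .$$

Since $\ell_n\le\log(2m\bar\chi)$, dividing $f$ by $1+1/m$ changes only the constant $C(\bar\chi)$. □
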